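# Tighter upper and lower bounds on the OBDD exponent of a special integer multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm{SMul}$ be the middle bit of the product of two $n$-bit numbers, where the second factor must have exactly two ones. Qin related the OBDD complexity of $\mathrm{SMul}$ to a combinatorial function $s_*(n)$ and showed that $n/8\le s_*(n)\le n/2$. We prove that $7n/40\le s_*(n)\le 11n/48+O(\sqrt{n\log n})$ for all sufficiently large $n$. Thus Bryant's exponent $n/8$ is not tight for such factors, and the exponent $n/4$ of a random ordering is not optimal. We also give a counterexample to a lemma in Qin's width upper bound, and we replace that lemma to show that the minimum OBDD size is $2^{s_*(n)}$ up to a polynomial factor.

**Keywords:** OBDD, integer multiplication, variable ordering, residue classes

## 1 Introduction

An *ordered binary decision diagram* (OBDD) evaluates a Boolean function by walking through a directed acyclic graph and testing one variable at each inner node. Every path must test its variables in accordance with one fixed ordering. We write $|\mathcal B_\pi(f)|$ for the least number of nodes needed for $f$ under the ordering $\pi$, and $|\mathcal B(f)|$ for the minimum over all $\pi$.

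Let $\mathrm{Mul}$ be bit $n-1$ of the product of two $n$-bit numbers $x$ and $y$. Bryant (1991) proved the lower bound $2^{n/8}$ for $\mathrm{Mul}$ by fixing $y$ to a number with two ones. Woelfel (2005) obtained $2^{n/2}/61$ by choosing $y$ through universal hashing, and Amano and Maruoka (2007) gave the upper bound $O(2^{6n/5})$. Qin (2026) studied the function $\mathrm{SMul}$, which equals $\mathrm{Mul}$ when $y$ has exactly two ones and is $0$ otherwise. Qin expressed its exponent as a min-max quantity $s_*(n)$, placed this quantity between $n/8$ and $n/2$, and left its value and the optimal orderings open.

Our main result is that, for all sufficiently large $n$,
$$\frac{7n}{40}\ \le\ s_*(n)\ \le\ \frac{11n}{48}+O(\sqrt{n\log n}).$$
The range of the constant shrinks from $[0.125,\,0.5]$ to $[0.175,\,0.2292]$. To our knowledge, the left side is the first improvement of Bryant's constant for factors with two ones. The right side limits every argument based on such factors: none can reach even the square root of Woelfel's bound. A uniformly random ordering has exponent $n/4+o(n)$, so it is not optimal. Our better ordering depends on both the position and the parity of each index.

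To turn the upper bound into a statement about OBDDs, we have to revisit Qin's path set lemma, which is false as stated. Section 3 gives a counterexample and a replacement that costs only a polynomial factor.

Estimating $s_*(n)$ resembles Erdős' minimum overlap problem. For that problem, upper bounds come from step functions, following Swinnerton-Dyer (see Haugland, 1996), and White (2022) obtained a lower bound by Fourier analysis. We borrow both ideas, as well as the mean-square treatment of residue classes from Roth (1964). Our problem differs in that it counts whole residue classes rather than pairs, and every prefix of an ordering has to be controlled.

## 2 Preliminaries

Let $[n]=\{0,\dots,n-1\}$. We identify the variable $x_i$ with its index $i$. For $L\subseteq[n]$ we put $R=[n]\setminus L$. Assignments to $L$ and to $R$ are called *left* and *right* assignments.

**Definition 2.1.** For a set $L$ of variables of $f$, let $N(f;L)$ be the number of distinct subfunctions obtained by assigning values to $L$.

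We use two standard facts (Wegener, 2000). Fixing variables does not increase the OBDD size. Also, with $L$ ranging over the prefixes of $\pi$,
$$\max_L N(f;L)\le|\mathcal B_\pi(f)|\le\sum_L N(f;L).\tag{1}$$

**Definition 2.2.** For $1\le h<n$, a *class* is a residue class modulo $h$ in $[n]$. It is *split* if it meets both $L$ and $R$. Let $\mathrm{sp}(L,h)$ be the number of split classes. For an ordering $\pi$ of $[n]$, put
$$s(\pi)=\max_{L\text{ prefix of }\pi}\ \max_h\ \mathrm{sp}(L,h),\qquad s_*(n)=\min_\pi s(\pi).$$

Qin's $|\mathrm{Split}(L,R;a,b)|$ counts the split classes modulo $b-a$ inside $\{0,\dots,b\}$. For fixed $b-a$ it is largest at $b=n-1$, so our $s_*(n)$ is the same as Qin's.

Three properties are immediate from the definition. We have $\mathrm{sp}(L,h)\le\min(h,n-h)$. Moving one element changes $\mathrm{sp}(L,h)$ by at most one. Finally, $s_*(n)\le s_*(n+1)$, by deleting the largest index from an ordering.

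## 3 Upper and lower bound analysis

For $a<b$ in $[n]$ and $h=b-a$, let $F_{a,b}(x)$ be $\mathrm{SMul}$ with $y=2^{n-1-a}+2^{n-1-b}$. The product is a sum of two shifted copies of $x$. For $h\le i<b$, we call the pair $(x_i,x_{i-h})$ *column* $i$. Then
$$F_{a,b}(x)=x_a\oplus x_b\oplus\kappa,$$
where the carry $\kappa$ is the common bit of the highest column whose two bits are equal. If there is no such column, $\kappa=0$.

### 3.1 A lower bound

The following fooling set argument is essentially that of Bryant and Qin.

**Lemma 3.1.** For $b=n-1$ and $a=b-h$, we have $N(F_{a,b};L)\ge2^{\mathrm{sp}(L,h)-1}$.

*Proof.* Consider the assignments $z$ with $z_i\ne z_{i-h}$ for all $h\le i<n$. They are described by one bit per class, and $F_{a,b}(z)=1$ for all of them. Fix this bit for the class of $b$ and for every unsplit class. At least $2^{\mathrm{sp}(L,h)-1}$ assignments remain.

Let $z\ne z'$ be two of them, and consider the hybrids $z_Lz'_R$ and $z'_Lz_R$. In either hybrid, column $i$ has equal bits exactly when $z$ and $z'$ differ on the class of $i$ and just one of $i,i-h$ lies in $L$. Such a column exists. In the highest one the two hybrids have opposite bits, so one hybrid has $\kappa=1$ and value $0$. Hence $z_L$ and $z'_L$ give different subfunctions. ∎

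### 3.2 An upper bound

Lemma 3.4 and Claim 4 of Qin (2026) together assert that $N(F_{a,b};L)\le8\cdot2^{|\mathrm{Split}(L,R;a,b)|}$. This fails for $a=n-2$, $b=n-1$ and $L$ the set of even indices, where the asserted bound is $16$.

To see this, for even $j\le n-4$ take the left assignment with $x_i=1$ exactly for $i\le j$. For odd $k\le n-3$ take the right assignment with $x_i=1$ exactly for $i>k$. Then $\kappa=1$ if and only if $j>k$, so there are at least $\lfloor n/2\rfloor-1$ subfunctions. The remedy is to record one position in addition to the class bits.

**Lemma 3.2.** For all $a<b$ and $L$, we have $N(F_{a,b};L)\le8n\cdot2^{\mathrm{sp}(L,h)}$.

*Proof.* Put $\bar x_i=x_i\oplus(\lfloor i/h\rfloor\bmod2)$. Column $i$ has equal bits exactly when $\bar x_i\ne\bar x_{i-h}$.

Given a left assignment, let $j\in L$ be the largest index whose class contains some $j'\in L$ with $j<j'<b$ and $\bar x_{j'}\ne\bar x_j$. Put $j=-1$ if there is none. In each class, the values $\bar x_i$ with $i\in L$ and $j<i<b$ then coincide. We record this common value for every split class, the index $j$, and those of $x_j,x_a,x_b$ that belong to $L$. There are at most $8n\cdot2^{\mathrm{sp}(L,h)}$ records.

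If $j\ge0$, then under every right assignment one of the columns $j+h,j+2h,\dots,j'$ has equal bits. So, whatever $j$ is, only the columns with $i-h\ge j$ affect $\kappa$. Consider such a column.

- If its class is split or contained in $R$, its bits are determined by the record and the right assignment.
- If its class is contained in $L$, its bits are unequal unless $i-h=j$, in which case both equal $x_j$.

Thus the record determines the subfunction. ∎

**Theorem 3.3.** $2^{s_*(n)-1}\le|\mathcal B(\mathrm{SMul})|=O(n^4\,2^{s_*(n)})$.

*Proof.* For the lower bound, take the ordering induced on the $x$-variables and a pair $(L,h)$ attaining its value. Fix $y=2^h+1$, and apply Lemma 3.1 and (1).

For the upper bound, read $y$ first and then $x$ in an optimal ordering. While $y$ is being read there are $O(n^2)$ subfunctions. Afterwards there are at most $\binom n2\cdot8n\cdot2^{s_*(n)}+1$, by Lemma 3.2. Now apply (1). ∎

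## 4 Analysis of $s_*(n)$

### 4.1 A lower bound

Let $|L|=\lfloor n/2\rfloor$, and put $g(i)=1$ on $L$ and $g(i)=-1$ on $R$. Define
$$A(\ell)=\sum_{i=0}^{n-1-\ell} g(i)g(i+\ell),\qquad V(h)=\sum_{C}\Big(\sum_{i\in C}g(i)\Big)^2=n+2\sum_{j\ge1}A(jh),$$
where $C$ ranges over the classes modulo $h$. If few classes are split, then $V(h)$ is large. We show that a weighted average of $V(h)$ cannot be that large.

Define $v$ on $(\frac14,\frac34]$ as follows.

| $\tau$ | $(\frac14,\frac{11}{40}]$ | $(\frac{11}{40},\frac13]$ | $(\frac13,\frac{33}{80}]$ | $(\frac{33}{80},\frac12]$ | $(\frac12,\frac34]$ |
|---|---|---|---|---|---|
| $v(\tau)$ | $4.2-12\tau$ | $12\tau-2.4$ | $3.6-6\tau$ | $0.3+2\tau$ | $2.3-2\tau$ |

**Lemma 4.1.** If $n/4<h\le3n/4$ and $\mathrm{sp}(L,h)\le7n/40$, then $V(h)\ge n\,v(h/n)$.

*Proof.* Let $S=\mathrm{sp}(L,h)$, and let $S_d$ count the split classes of size $d$. An unsplit class of size $d$ contributes $d^2$ to $V(h)$. Splitting lowers this by $4$ for $d=2$, by $8$ for $d=3$, and by at most $16$ for $d=4$.

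For $h>n/2$ there are $n-h$ classes of size 2 and $2h-n$ of size 1. So $V(h)=3n-2h-4S$.

For $n/3<h\le n/2$ there are $n-2h$ classes of size 3 and $3h-n$ of size 2. Using $S_3\le\min(S,n-2h)$,
$$V(h)=5n-6h-4S-4S_3\ge\max(5n-6h-8S,\ n+2h-4S).$$

For $n/4<h\le n/3$ there are $n-3h$ classes of size 4 and $4h-n$ of size 3. Using $S_4\le\min(S,n-3h)$,
$$V(h)\ge7n-12h-8S-8S_4\ge\max(7n-12h-16S,\ 12h-n-8S).$$

Substituting $S\le7n/40$ gives the table. ∎

Our weight function $u$ vanishes outside $(\frac14,\frac34]$ and takes the following values inside.

| $\tau$ | $(\frac14,\frac5{16}]$ | $(\frac5{16},\frac38]$ | $(\frac38,\frac58]$ | $(\frac58,\frac34]$ |
|---|---|---|---|---|
| $u(\tau)$ | $\frac12$ | $\frac7{12}$ | $1$ | $\frac56$ |

We need two facts about $u$. Their proofs are in Appendix A.

**Claim 1.** For every $\eta>0$, we have $M(\eta):=\sum_{k\ge1}u(k/\eta)/k\le1$.

**Claim 2.** We have $\mu:=\int u(\tau)\,\frac{d\tau}\tau<0.881$ and $\int u(\tau)v(\tau)\,\frac{d\tau}\tau>1.033$.

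For a bounded function $K$ on $[0,1]$ and $\phi\in L^2[0,1]$, write
$$K[\phi]=\int_0^1\!\!\int_0^1K(|x-y|)\,\phi(x)\overline{\phi(y)}\,dx\,dy.$$
Let $K_0(\lambda)=\big(u(\lambda)+u(\lambda/2)+u(\lambda/3)\big)/\lambda$.

**Lemma 4.2.** If $\phi\in L^2[0,1]$ is real and $\int\phi=0$, then $K_0[\phi]\le(1-\mu)\|\phi\|^2$.

*Proof.* Extend $\phi$ by zero. Put $\rho(\lambda)=\int\phi(x)\phi(x+\lambda)\,dx$ and $\hat\phi(\eta)=\int\phi(x)e^{-2\pi\mathrm i\eta x}\,dx$.

The function $\sum_{j\in\mathbb Z}\phi(x+j\tau)$ has period $\tau$ and Fourier coefficients $\hat\phi(k/\tau)/\tau$. Since $\hat\phi(0)=0$, Parseval's identity gives
$$\|\phi\|^2+2\sum_{j\ge1}\rho(j\tau)=\frac2\tau\sum_{k\ge1}|\hat\phi(k/\tau)|^2.$$
Integrate both sides against $u(\tau)\,d\tau/\tau$. Only $j\le3$ contributes on the left, and substituting $\lambda=j\tau$ gives $\mu\|\phi\|^2+K_0[\phi]$. On the right, substituting $\eta=k/\tau$ gives $2\int_0^\infty|\hat\phi(\eta)|^2M(\eta)\,d\eta$. By Claim 1 and Plancherel's theorem, this is at most $\|\phi\|^2$. ∎

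Lemma 4.2 averages over real moduli, whereas $h$ is an integer. The difference matters, because $A(2h)$ sees only even distances. We compensate in part by favouring odd $h$. Let $w(\tau)=u(\tau/2)$ for $\tau\le\frac34$ and $w(\tau)=0$ otherwise, and put
$$W(h)=\frac{u(h/n)-(-1)^h\,w(h/n)}{h}.$$
The function $w$ is supported on $(\frac12,\frac34]$ and satisfies $0\le w\le u$. Hence $W(h)\ge0$.

**Lemma 4.3.** For any sequence of sets $L\subseteq[n]$ with $|L|=\lfloor n/2\rfloor$ and $n\to\infty$,
$$\limsup\ \frac1n\sum_hW(h)V(h)<1.027.$$

*Proof.* Let $0<\ell<n$ and $\lambda=\ell/n$. Every divisor of $\ell$ above $n/4$ is one of $\ell,\ell/2,\ell/3$, and the last two are below $n/2$. Therefore
$$\ell\sum_{h\mid\ell}W(h)=u(\lambda)-(-1)^\ell w(\lambda)+2\cdot\mathbf 1_{2\mid\ell}\,u(\lambda/2)+3\cdot\mathbf 1_{3\mid\ell}\,u(\lambda/3).$$
Define $K_3(\lambda)=\mathbf 1_{\lambda>3/4}/\lambda$ and $K_2(\lambda)=K_4(\lambda)=u(\lambda/3)/\lambda$. Note that $0\le K_2\le K_3$. Writing the two divisibility indicators as sums of cosines, we obtain
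$$\frac1n\sum_hW(h)V(h)=\sum_hW(h)+\sum_{k\in\{0,2,3,4\}}\frac2{n^2}\sum_{\ell\ge1}K_k(\ell/n)\cos\frac{\pi k\ell}3\,A(\ell).\tag{2}$$
The first term tends to $\mu$, because its alternating part tends to $0$.

For $r=0,\dots,5$, define $G_r^{(n)}(x)=g(6\lfloor nx/6\rfloor+r)$ on $[0,1]$, with $g=0$ outside $[n]$. Pass to a subsequence that attains the limit superior and along which each $G_r^{(n)}$ converges weakly in $L^2$ to some $G_r$. Then $|G_r|\le1$ almost everywhere. With $\zeta=e^{\pi\mathrm i/3}$, put $\phi_k=\frac16\sum_r\zeta^{kr}G_r$. The function $\phi_0$ is real and has integral $0$, and almost everywhere
$$\sum_{k=0}^5|\phi_k|^2=\frac16\sum_rG_r^2\le1.\tag{3}$$

The term of (2) with index $k$ equals $n^{-2}\sum_{i,j}K_k(|i-j|/n)\zeta^{k(i-j)}g(i)g(j)$. Since $K_k$ is bounded and piecewise continuous, this is
$$\frac1{36}\sum_{r,r'}\zeta^{k(r-r')}\iint K_k(|x-y|)\,G_r^{(n)}(x)G_{r'}^{(n)}(y)\,dx\,dy+o(1).$$
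An integral operator with a bounded kernel on $[0,1]^2$ is compact, so the expression tends to $K_k[\phi_k]$.

For $k=0$ we apply Lemma 4.2. For $k=2,3,4$, the inequality $2|\phi(x)\phi(y)|\le|\phi(x)|^2+|\phi(y)|^2$ gives $K_k[\phi_k]\le\int q\,|\phi_k|^2$, where
$$q(x)=\int_0^1K_3(|x-y|)\,dy=\Big(\ln\frac{4\max(x,1-x)}3\Big)_+.$$
By (3), the limit of (2) is at most
$$\mu+\int_0^1\max(1-\mu,q)\,dx=1+\int_0^1\big(q-(1-\mu)\big)_+\,dx.$$
Claim 2 gives $1-\mu>0.119$. With $\tau_0=\frac34e^{0.119}=0.844777\ldots$, the last integral is therefore at most
$$2\int_{\tau_0}^1\ln(\tau/\tau_0)\,d\tau=2(\tau_0-1-\ln\tau_0)=0.02691\ldots<0.027.\qquad∎$$

**Theorem 4.4.** For all sufficiently large $n$ and every $L\subseteq[n]$ with $|L|=\lfloor n/2\rfloor$, some $h$ satisfies $\mathrm{sp}(L,h)>7n/40$. In particular, $s_*(n)>7n/40$ for all sufficiently large $n$.

*Proof.* Suppose there are counterexamples for infinitely many $n$. By Lemma 4.1 and $W\ge0$, they satisfy
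$$\frac1n\sum_hW(h)V(h)\ge\sum_hW(h)\,v(h/n).$$
The alternating part of the right side tends to $0$, and the rest is a Riemann sum for $\int uv\,d\tau/\tau$. By Claim 2 its limit exceeds $1.033$, which contradicts Lemma 4.3. ∎

### 4.2 An upper bound

**Definition 4.1.** A *profile* is a map $f:[n]\to[0,1]$ with $f(n-1-i)=1-f(i)$ for all $i$. Let $\sigma_f(h)$ be the expectation of $\mathrm{sp}(L,h)$ when each $i$ is put into $L$ independently with probability $f(i)$.

A profile describes only one cut. The next lemma extends it to an ordering in which no other cut is much worse.

**Lemma 4.5.** Let $f$ be a profile and let $e=\sum_i(2f(i)-1)_+$. If $\sigma_f(h)\le\sigma$ for all $h$ and $e\le2\sigma$, then some ordering $\pi$ has $s(\pi)\le\sigma+O(\sqrt{n\log n})$.

*Proof.* Give each index an independent arrival time $T_i$, which is uniform on

- $[0,1]$ with probability $(2f(i)-1)_+$,
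- $[2,3]$ with probability $(1-2f(i))_+$,
- $[1,2]$ otherwise.

Let $\pi$ list the indices by arrival time. Fix $h$, and put $L_t=\{i:T_i\le t\}$ and $\Phi(t)=\mathbb E\,\mathrm{sp}(L_t,h)$. Since $\Pr[T_i\le\frac32]=f(i)$, we have $\Phi(\frac32)\le\sigma$. The reflection $i\mapsto n-1-i$ permutes the classes, and $T_{n-1-i}$ is distributed as $3-T_i$. Hence $\Phi(t)=\Phi(3-t)$.

*The range $1\le t\le2$.* The probability that a given class lies inside $L_t$ is a product of nonnegative nondecreasing affine functions of $t$, so it is convex. The probability that it lies outside $L_t$ is convex in the same way. Thus $\Phi$ is concave and symmetric on $[1,2]$, and $\Phi(t)\le\Phi(\frac32)\le\sigma$.

*The range $0\le t\le1$.* Put $D(X)=|X|-\mathrm{sp}(X,h)$. We build a multigraph on $L_1$. For each split class, join its elements in $L_1$ by a path. For each class contained in $L_1$, join its elements by a cycle, which is a loop or a double edge for sizes 1 and 2. This graph has $D(L_1)$ edges, and each $Y\subseteq L_1$ spans at most $D(Y)$ of them.

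Given $L_1$, the set $L_t$ keeps each vertex independently with probability $t$, so it keeps each edge with probability at least $t^2$. As $\mathbb E|L_t|=te$, it follows that $te-\Phi(t)\ge t^2(e-\Phi(1))$. Hence
$$\Phi(t)\le t(1-t)e+t^2\sigma\le(2t-t^2)\sigma\le\sigma.$$
The range $2\le t\le3$ follows by symmetry.

*Concentration.* By Hoeffding's inequality (Hoeffding, 1963), a sum of at most $n$ independent indicators deviates from its mean by more than $\sqrt{2n\ln n}$ with probability at most $2n^{-4}$. Apply this to $\mathrm{sp}(L_t,h)$ for every $h$ and every $t\in\{0,\frac1n,\dots,3\}$. Apply it also to the number of arrivals between consecutive such times, whose mean is at most $1$. Each arrival changes $\mathrm{sp}$ by at most one. So $s(\pi)\le\sigma+O(\sqrt{n\log n})$ with probability $1-O(n^{-2})$. ∎

**Corollary 4.6.** A uniformly random ordering has $|s(\pi)-n/4|=O(\sqrt{n\log n})$ with probability $1-O(n^{-2})$.

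*Proof.* For $f\equiv\frac12$ the ordering above is uniform. A class of size $d$ is split with probability $1-2^{1-d}\le d/4$, so $\sigma_f(h)\le n/4$. For $h=\lceil n/2\rceil$ we have $\sigma_f(h)=\lfloor n/2\rfloor/2$, and the concentration above gives the lower bound. ∎

We now give a better profile. Assume that $24$ divides $n$, and divide $[n]$ into twelve consecutive blocks of equal length. The value $f(i)$ depends on the block and the parity of $i$.

| block | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $i$ even | .4 | .8 | .65 | .3 | 1 | 1 | 0 | 0 | .7 | 1 | 1 | .6 |
| $i$ odd | .4 | 0 | 0 | .3 | 1 | 1 | 0 | 0 | .7 | .35 | .2 | .6 |

The map $i\mapsto n-1-i$ reverses the blocks and changes the parity, so $f$ is a profile. It has $e=0.3375n$. The dependence on parity is useful because the two ends of a class $\{i,i+h,i+2h\}$ have the same parity for every $h$. They therefore tend to fall on the same side of the cut.

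**Lemma 4.7.** This profile satisfies $\sigma_f(h)\le11n/48+O(1)$, uniformly in $h$.

*Proof.* Write $h=\theta n/12$. Since $\mathrm{sp}(L,h)\le h$, we may assume $\theta\ge11/4$.

The *type* of $x\in[0,\theta)$ is the sequence $(\lfloor x\rfloor,\lfloor x+\theta\rfloor,\dots)$, restricted to its terms below $12$. The class of $i<h$ visits the blocks listed in the type of $12i/n$. For $h\equiv\epsilon\pmod2$, let $\nu_\epsilon(T)$ be the probability that a class of type $T$ is not split, averaged over the parity of its first element. The type is constant on each of boundedly many intervals, so
$$\sigma_f(h)=\frac n{12}\Sigma_\epsilon(\theta)+O(1),\qquad\text{where}\quad\Sigma_\epsilon(\theta)=\theta-\int_0^\theta\nu_\epsilon(\mathrm{type}(x))\,dx.$$

The endpoints of these intervals have the form $k-j\theta$, with integers $0\le k\le12$ and $j\ge-1$. Two of them can coincide only when a positive multiple of $\theta$ is an integer at most $12$. Between consecutive such values of $\theta$, the list of types is fixed and the interval lengths are affine in $\theta$. Since $\Sigma_\epsilon$ is continuous, it suffices to prove $\Sigma_\epsilon(\theta)\le11/4$ at these values.

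At $\theta=11/4,10,11,12$ this follows from $\Sigma_\epsilon(\theta)\le\min(\theta,12-\theta)$. The other values are covered by the following claim, proved in Appendix A.

**Claim 3.** For $\epsilon\in\{0,1\}$ and $\theta\in\{3,\frac{10}3,\frac72,\frac{11}3,4,\frac92,5,\frac{11}2,6,7,8,9\}$, we have $\Sigma_\epsilon(\theta)\le11/4$.

This completes the proof. ∎

**Theorem 4.8.** $s_*(n)\le11n/48+O(\sqrt{n\log n})$.

*Proof.* By monotonicity we may round $n$ up to a multiple of $24$. Since $0.3375<2\cdot\frac{11}{48}$, Lemmas 4.5 and 4.7 apply. ∎

Theorems 3.3, 4.4 and 4.8 together give the following bounds.

**Corollary 4.9.** For all sufficiently large $n$,
$$2^{7n/40-1}\le|\mathcal B(\mathrm{SMul})|\le2^{11n/48+O(\sqrt{n\log n})}.$$

## 5 Conclusion

The OBDD exponent of multiplication by a factor with two ones lies asymptotically between $0.175n$ and $0.2292n$. It is strictly above Bryant's value and strictly below that of a random ordering.

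We have not determined the constant, nor shown that $s_*(n)/n$ converges, and we do not expect either of our constants to be optimal. Theorem 3.3 confirms that $s_*(n)$ is the correct exponent up to a polynomial factor. Whether the minimum width is $\Theta(2^{s_*(n)})$, as stated by Qin, remains open.

## References

- Amano, K., Maruoka, A., 2007. Better upper bounds on the QOBDD size of integer multiplication. *Discrete Applied Mathematics* 155, 1224–1232.
- Bryant, R.E., 1991. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. *IEEE Transactions on Computers* 40, 205–213.
- Haugland, J.K., 1996. Advances in the minimum overlap problem. *Journal of Number Theory* 58, 71–78.
- Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
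- Qin, T., 2026. Upper and lower bounds on the OBDD-width of a special integer multiplication. arXiv:2608.30664.
- Roth, K.F., 1964. Remark concerning integer sequences. *Acta Arithmetica* 9, 257–260.
- Wegener, I., 2000. *Branching Programs and Binary Decision Diagrams.* SIAM.
- White, E.P., 2022. Erdős' minimum overlap problem. arXiv:2201.05704.
- Woelfel, P., 2005. Bounds on the OBDD-size of integer multiplication via universal hashing. *Journal of Computer and System Sciences* 71, 520–534.

## A Proofs of Claims 1, 2 and 3

**Proof of Claim 1.** For $t>0$,
$$u\Big(\frac3{4t}\Big)=\tfrac56\mathbf 1_{t\ge1}+\tfrac16\mathbf 1_{t\ge6/5}-\tfrac5{12}\mathbf 1_{t\ge2}-\tfrac1{12}\mathbf 1_{t\ge12/5}-\tfrac12\mathbf 1_{t\ge3}.$$
Let $H(t)=\sum_{k\le t}1/k$. Let $E(t)=H(t)-\frac12H(t/2)$, which is the same sum over odd $k$. With $t=3\eta/4$ we get
$$M(\eta)=\tfrac56E(t)+\tfrac16E(5t/6)-\tfrac12H(t/3).$$

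For $t<3$ this is at most $1$. For $3\le t<6$ it is at most $\frac56\cdot\frac{23}{15}+\frac16\cdot\frac43-\frac12=1$.

For $3k\le t<3k+3$ with $k\ge2$, it is at most $\beta_k=E(3k+2)-\frac12H(k)$. We have $\beta_2<0.927$ and $\beta_3<0.962$. Moreover,
$$\beta_{k+2}-\beta_k\le\Big(\frac1{3k+3}+\frac1{6k+10}-\frac1{2k+2}\Big)+\Big(\frac1{6k+10}+\frac1{3k+7}-\frac1{2k+4}\Big),$$
and both brackets are negative. Hence $\beta_k<1$ for all $k\ge2$. ∎

**Proof of Claim 2.** First, $\mu=\frac12\ln\frac54+\frac{17}{12}\ln\frac65+\ln\frac53=0.88068\ldots$. The second integral has eight pieces, whose values are rounded down below.

| interval | integral of $uv/\tau$ | value |
|---|---|---|
| $(\frac14,\frac{11}{40}]$ | $\frac12(4.2\ln\frac{11}{10}-0.3)$ | 0.0501 |
| $(\frac{11}{40},\frac5{16}]$ | $\frac12(0.45-2.4\ln\frac{25}{22})$ | 0.0715 |
| $(\frac5{16},\frac13]$ | $\frac7{12}(0.25-2.4\ln\frac{16}{15})$ | 0.0554 |
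| $(\frac13,\frac38]$ | $\frac7{12}(3.6\ln\frac98-0.25)$ | 0.1015 |
| $(\frac38,\frac{33}{80}]$ | $3.6\ln\frac{11}{10}-0.225$ | 0.1181 |
| $(\frac{33}{80},\frac12]$ | $0.3\ln\frac{40}{33}+0.175$ | 0.2327 |
| $(\frac12,\frac58]$ | $2.3\ln\frac54-0.25$ | 0.2632 |
| $(\frac58,\frac34]$ | $\frac56(2.3\ln\frac65-0.25)$ | 0.1411 |

The values add up to $1.0336$. ∎

**Proof of Claim 3.** If $\theta$ has denominator $d$, each type occupies an interval of length $1/d$. Thus $\Sigma_\epsilon(\theta)=\theta-\frac1d\sum_T\nu_\epsilon(T)$.

Each $\nu_\epsilon(T)$ is the average of $\prod f+\prod(1-f)$ over the two starting parities. For example, $\nu_\epsilon(1,5,9)=\frac12(0.8\cdot1\cdot1+0)=0.4$, because the first and third elements have the same parity. A type with one entry has $\nu_\epsilon=1$. The table is for odd $h$, and a value listed after several types applies to each of them.

| $\theta$ | types and their values $\nu_1$ | $\Sigma_1(\theta)$ |
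|---|---|---|
| $3$ | (0,3,6,9), (2,5,8,11): .1365; (1,4,7,10): 0 | 2.727 |
| $\frac{10}3$ | (0,3,6,10), (0,3,7,10), (1,4,8,11), (1,5,8,11): .168; (0,4,7,10), (1,4,7,11): 0; (2,5,8), (3,6,9): .2275; (2,5,9), (2,6,9): .325 | 2.741 |
| $\frac72$ | (0,3,7,10), (1,4,8,11): .168; (0,4,7,11): 0; (1,5,8), (3,6,10): .28; (2,5,9), (2,6,9): .325 | 2.727 |
| $\frac{11}3$ | (0,3,7,11), (0,4,8,11): .168; (0,4,7,11): 0; (1,4,8), (1,5,8), (3,6,10), (3,7,10): .28; (1,5,9), (2,6,10): .4; (2,5,9), (2,6,9): .325 | 2.698 |
| $4$ | (0,4,8), (3,7,11): .28; (1,5,9), (2,6,10): .4 | 2.64 |
| $\frac92$ | (0,4,9), (0,5,9), (2,6,11), (2,7,11): .27; (1,5,10), (1,6,10): .4; (3,7), (4,8): .7; (3,8): .42 | 2.65 |
| $5$ | (0,5,10), (1,6,11): .24; (2,7), (4,9): .675; (3,8): .42 | 2.75 |
| $\frac{11}2$ | (0,5,11), (0,6,11): .24; (1,6), (1,7), (4,10), (5,10): .6; (2,7), (4,9): .675; (2,8), (3,9): .43; (3,8): .42 | 2.745 |
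| $6$ | (0,6), (1,7), (4,10), (5,11): .6; (2,8), (3,9): .43 | 2.74 |
| $7$ | (0,7), (4,11): .6; (1,8), (3,10): .46; (2,9): .2275; (5), (6): 1 | 2.6525 |
| $8$ | (0,8), (3,11): .46; (1,9), (2,10): .205; (4), …, (7): 1 | 2.67 |
| $9$ | (0,9), (2,11): .465; (1,10): .16; (3), …, (8): 1 | 1.91 |

For even $h$, only the types (2,9), (1,9), (2,10) and (1,10) change. Their values rise to .65, .725, .725 and .8, respectively. Hence $\Sigma_0(\theta)\le\Sigma_1(\theta)\le11/4$ in every row. ∎
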